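\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\hcQ}{\widehat{\mathcal Q}}
\newcommand{\hq}{\hat q}
\newcommand{\brU}{\overline U}
\newcommand{\brV}{\overline V}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathsf E}
\newcommand{\W}{\mathsf W}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}

\title{Sharp Limits on Counterfactual Prediction\\ under User Strategization}
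\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms use data logged under one algorithm to forecast their payoff under another. Cen, Ilyas, and M\k{a}dry showed that strategic users can make this forecast wrong even when the two algorithms are $\eps_0$-close. Their lower bound loses a variance term, and it is vacuous whenever the platform is paid per click.

We characterize the worst-case error in their model. As $\eps_0\to0$, it equals an explicit geometric quantity, up to the resolution of the platform's hypothesis class, and no estimator can improve on it by more than a factor of two. The characterization implies the earlier bound. It also gives an error of at least $1-1/n-o(1)$ for softmax recommendation over $n$ items with click payoffs in $[0,1]$. We then ask how predictable a platform can make itself. For engagement payoffs and fine hypothesis classes, the smallest achievable error is $\Theta(\eps_0^{1/3})$ among algorithms with a fixed Lipschitz constant, and $\Theta(\eps_0^{1/2})$ without the Lipschitz restriction.
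\end{abstract}

\section{Introduction}

Before changing its recommender, a platform usually tries the change on old logs. If a user clicked on a third of the cooking videos shown last month, the platform expects a similar rate once the feed is slightly reweighted. This reasoning can fail when users click in order to steer their feed, because the clicks then depend on the algorithm being steered.

Cen, Ilyas, and M\k{a}dry \cite{CIM} formalized this failure. Their main result on counterfactual prediction \cite[Section 6.4.1]{CIM} concerns a Bayesian platform with algorithm $p$ and a fine hypothesis class. Under an assumption on the payoff landscape, it gives, for all $\eps_0,\eps_1>0$, a user and an algorithm $p'$ within $\eps_0$ of $p$ for which the forecast is off by at least
\begin{equation}\label{eq:old}
\sqrt{\zeta(p')^2-4(\beta-\alpha)}-\eps_1 .
\end{equation}
Here $\zeta$ is the range of payoffs that the platform's user models predict, and $[\alpha,\beta]$ contains the variance of its payoff under every belief and user strategy.

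The variance term is costly. It cancels the entire bound for click payoffs, including the running example of \cite{CIM}. The result also concerns only one estimator, and it leaves open whether a carefully chosen algorithm could escape the problem.

\paragraph{Contributions.} We replace \eqref{eq:old} by a two-sided bound, extend the lower bound to all estimators, and find the best rate that algorithm design can achieve.

\subsection{Summary of contributions}

\paragraph{The worst-case error is a width.} Let $J(p)$ be the largest gap in platform payoff between two outcomes that are both optimal for one user, among users who care what they are shown. The worst-case error tends to $J(p)$ as $\eps_0\to0$, up to the resolution of the hypothesis class. A relaxed version of $J(p)$ governs each $\eps_0>0$ (Theorem~\ref{thm:main}). No assumption on variances or on the payoff landscape is needed, and \eqref{eq:old} follows as a special case (Proposition~\ref{prop:old}).

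\paragraph{Standard recommenders are almost as unpredictable as possible.} For softmax and proportional recommendation with click payoffs, the error is nearly the full payoff range (Proposition~\ref{prop:example}).

\paragraph{Better estimation gains at most a factor of two.} Every estimator can be made to err by about $J(p)/2$, even with unlimited data from any finite list of experiments fixed in advance (Theorem~\ref{thm:est}).

\paragraph{Better design helps, down to a cube root.} For engagement payoffs, every Lipschitz algorithm has error $\Omega(\eps_0^{1/3})$ and every algorithm has error $\Omega(\eps_0^{1/2})$, given a fixed amount of exploration. Both rates are attained (Theorem~\ref{thm:rate}).

\section{Related work}

The closest work is \cite{CIM}, and we know of no later strengthening of \eqref{eq:old}. We take from it the model, the estimator, and the idea of tipping an indifferent user with a small perturbation. That paper finds its indifferent user in the one-parameter family $U=(V-c)^2$, where $V$ is the platform's payoff. We consider all users and also prove upper bounds. Haupt, Hadfield-Menell, and Podimata \cite{HHP} study another model of strategic users, and Cen et al.\ \cite{CIALM} document strategization experimentally.

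In economics, the model rests on the analysis of misspecified learning by Frick, Iijima, and Ishii \cite{FII}. It is well known that a principal's payoff can jump where an agent is indifferent; see, e.g., \cite{WDITP} for contracts. Gan et al.\ \cite{GHWX} study a leader's optimal value against approximately optimal responses of a given follower. We also use approximately optimal responses, but fix the commitment and take the worst case over followers.

In machine learning, Jagadeesan, Mendler-D\"unner, and Hardt \cite{JMH} show that exact best responses make aggregate behavior discontinuous, and they restore smoothness with noisy agents. Vo et al.\ \cite{Vo} evaluate policies against strategic agents using local disclosure and a statistical response model. Our users are noise-free, and their payoffs are unrestricted. Our upper bound uses two familiar ingredients: the entropy of the quadratic scoring rule \cite{Brier}, and the stability of strongly concave maximization, used for Stackelberg games in \cite{RUW}.

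\section{Model}\label{sec:model}

We use the setting in which \eqref{eq:old} was proved.

\subsection{Setup}

There are finite sets $\cZ$ of propositions and $\cB$ of behaviors, with $n=|\cZ|\ge2$ and $|\cB|\ge2$. The platform and user have payoffs $V,U:\cZ\times\cB\to[0,1]$. A user strategy is $q=(q_z)_{z\in\cZ}\in\cQ=\Delta(\cB)^{\cZ}$, and $\|q-q'\|=\max_z\TV(q_z,q'_z)$. For $r\in\Delta(\cZ)$ and $d\in\Delta(\cB)$, write
\[
u_z(d)=\sum_b d(b)U(z,b),\qquad \brU(r,q)=\sum_z r(z)u_z(q_z),
\]
and define $\brV$ in the same way. The model of \cite{CIM} allows an effort penalty $\lambda\ge0$. As in the proof of \eqref{eq:old} there, we take $\lambda=0$. Positive affine changes of $U$ then have no effect on preferences, so we allow $U$ to be any real array.

\paragraph{Hypotheses and algorithms.} The hypothesis class is $\hcQ=\cN^{\cZ}$, where $\cN\subset\Delta(\cB)$ is a finite set of full-support distributions. An algorithm $p$ maps each belief $\mu\in\Delta(\hcQ)$ to a full-support distribution $p(\mu)\in\Delta(\cZ)$. In each round the platform draws $Z\sim p(\mu)$, observes $B\sim q_Z$, and updates $\mu$ by Bayes' rule.

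We write $r_{\hq}=p(\delta_{\hq})$, and say that $p$ has \emph{floor} $\rho>0$ if $r_{\hq}(z)\ge\rho$ for all $\hq$ and $z$. Every algorithm has some floor. The distance between algorithms is $d_\cP(p,p')=\sup_\mu\TV(p(\mu),p'(\mu))$. An algorithm is \emph{$L$-Lipschitz} (``well-behaved'' in \cite{CIM}) if
\[
\TV(p(\mu_1),p(\mu_2))\le L\,\bbE_{\hq_1\sim\mu_1,\,\hq_2\sim\mu_2}\|\hq_1-\hq_2\|\qquad\text{for all }\mu_1,\mu_2 .
\]
The value $L=\infty$ imposes no restriction.

\paragraph{Limiting beliefs.} Let
\[
S(q)=\prod_{z\in\cZ}\ \arg\min_{d\in\cN}\KL(q_z,d).
\]
At belief $\mu$, the KL divergence from the data distribution to a model $\hq$ is $\sum_zp(\mu)(z)\KL(q_z,\hq_z)$. So at every belief the members of $S(q)$ tie with each other and strictly beat all other models. Hence $S(q)$ is the globally stable set $S^\infty$ of \cite{FII,CIM}, obtained by iterated elimination of dominated models, whatever the algorithm. The \emph{resolution} of the class is
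\[
\kappa=\sup\{\|q-\hq\|:q\in\cQ,\ \hq\in S(q)\}.
\]
If $\cN$ is an $\eps$-net in $\ell_\infty$ and $|\cB|\eps\le1/2$, then $\kappa\le\sqrt{|\cB|\eps}$.\footnote{The argument is from \cite[Appendix C.2]{CIM}. Put $\nu=|\cB|\eps$. A net point $d$ within $\eps$ of $(1-\nu)q_z+\eps\mathbf 1$ satisfies $d\ge(1-\nu)q_z$, so $\KL(q_z,d)\le-\log(1-\nu)\le2\nu$. Now apply Pinsker's inequality.}

\subsection{Strategic users and counterfactual error}

A strategic user maximizes $F_p(q)=\inf_{\mu\in\Delta(S(q))}\brU(p(\mu),q)$. The supremum need not be attained, so we call $q$ \emph{$\eta$-optimal under $p$} if $F_p(q)\ge\sup F_p-\eta$.

Suppose that the platform learns $\hq$ under $p$ and then moves to $p'$, where the user plays $q'$. Its predicted and realized payoffs are
\[
\widehat V(p',\hq)=\brV(p'(\delta_{\hq}),\hq),\qquad V^*(p',q')=\inf_{\mu\in\Delta(S(q'))}\brV(p'(\mu),q').
\]

\begin{definition}[Counterfactual error]
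Let
\[
\err(U,p,p')=\lim_{\eta\downarrow0}\ \inf\ \bigl|\widehat V(p',\hq)-V^*(p',q')\bigr|,
\]
where the infimum is over $q$ that are $\eta$-optimal under $p$, models $\hq\in S(q)$, and $q'$ that are $\eta$-optimal under $p'$. The worst-case error is
\[
\Err(p,\eps_0)=\sup\{\err(U,p,p'):U\text{ arbitrary},\ d_\cP(p,p')\le\eps_0\}.
\]
\end{definition}

This is the error that remains however ties are broken. In particular, our lower bounds apply to all exactly optimal strategies when these exist. Note that $\Err(p,\eps_0)$ is nondecreasing in $\eps_0$.

\begin{table}[t]
\centering
\caption{Notation used throughout.}
\begin{tabular}{lcl}
\toprule
\textbf{Object}&\textbf{Symbol}&\textbf{Description}\\\midrule
Resolution&$\kappa$&Largest distance from a strategy to a learned model\\
Floor&$\rho$&Lower bound on each $r_{\hq}(z)$\\
Worst-case error&$\Err(p,\eps_0)$&Forecast error under a change of size $\eps_0$\\
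Stake&$D(U)$&How much the user cares what is shown\\
Width&$\W_p(\tau)$&Spread of $V$ over nearly optimal outcomes\\
Indifference width&$J(p)$&$\W_p(0)$\\\bottomrule
\end{tabular}
\end{table}

\section{Stylized Example}\label{sec:example}

Let $\cB=\{0,1\}$ and $V(z,b)=b$, so that the platform counts clicks. A user who always clicks gives payoff variance $0$, and one who tosses a fair coin gives variance $1/4$. Thus $4(\beta-\alpha)\ge1\ge\zeta^2$, and \eqref{eq:old} says nothing for any algorithm. For common algorithms, the true error is nonetheless close to $1$.

\begin{proposition}\label{prop:example}
Let $c_z(\mu)=\bbE_{\hq\sim\mu}\hq_z(1)$ be the estimated click probability of item $z$.
\begin{enumerate}
\item[(a)] Let $p(\mu)(z)\propto w(c_z(\mu))$, where $w:[0,1]\to(0,\infty)$ is continuous, $w(1)\ge w(0)$, and $1/w$ is strictly convex. (Softmax, $w(t)=e^{st}$ with $s>0$, is an example.) Then
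\[
\liminf_{\kappa\to0}\ \inf_{\eps_0>0}\Err(p,\eps_0)\ \ge\ \frac{(n-1)w(1)}{(n-1)w(1)+w(0)}\ \ge\ 1-\frac1n .
\]
\item[(b)] Let $p(\mu)(z)=\gamma/n+(1-\gamma)c_z(\mu)/\sum_yc_y(\mu)$ with $\gamma\in(0,1)$, the algorithm of \cite[Section 5.1]{CIM}. Then $\liminf_{\kappa\to0}\Err(p,\eps_0)\ge1-\gamma/n$ for every $\eps_0>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}. For (b), picture a user who only wants to avoid one item. Clicking on the other items rarely achieves this about as well as clicking on them always, so a slight change in the algorithm decides between the two.
\end{proof}

\section{Counterfactual prediction and its limits}\label{sec:main}

We now turn to general algorithms and payoffs.
\begin{enumerate}
\item Section~\ref{sec:char} characterizes $\Err(p,\eps_0)$ and derives \eqref{eq:old}.
\item Section~\ref{sec:est} treats arbitrary estimators.
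\item Section~\ref{sec:rate} minimizes the error over algorithms.
\end{enumerate}

\subsection{Preliminaries}

An \emph{outcome} is a pair $o=(\hq,q)$ with $\hq\in S(q)$, and we call $\hq$ its model. Its payoffs are $U_p(o)=\brU(r_{\hq},q)$ and $V_p(o)=\brV(r_{\hq},q)$. The condition $\hq\in S(q)$ is a finite system of linear inequalities in $q$. The outcomes therefore form a finite union of polytopes, one per model, and both payoffs are affine on each. The \emph{regret} of $o$ is $\max U_p-U_p(o)$, and $o$ is \emph{optimal} if its regret is zero.

\begin{definition}[Stake and width]
Let $m_z=\max_bU(z,b)$. The user's \emph{stake} is $D(U)=\max_zm_z-\min_zm_z$. The \emph{width} of $p$ at tolerance $\tau\ge0$ is
\[
\W_p(\tau)=\sup\bigl\{|V_p(o)-V_p(o')|:\ D(U)>0,\ o\text{ is optimal},\ o'\text{ has regret}\le\tau D(U)\bigr\}.
\]
The \emph{indifference width} is $J(p)=\W_p(0)$.
\end{definition}

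Geometrically, the joint laws $r_{\hq}\times q$ of the outcomes have a polytope as their convex hull. The number $J(p)$ is the largest range of $V$ on a face exposed by a user with positive stake. Users with zero stake are excluded because naive play is optimal for them under every algorithm.

\subsection{Indifference determines the counterfactual error}\label{sec:char}

\begin{theorem}\label{thm:main}
Let $V$ be arbitrary and let $p$ have floor $\rho$. For $0<\eps_0\le\rho/2$,
\begin{equation}\label{eq:sandwich}
\W_p(\rho^2\eps_0/2)-2\eps_0-3\kappa\ \le\ \Err(p,\eps_0)\ \le\ \W_p(3\eps_0/\rho)+2\eps_0+\kappa .
\end{equation}
Moreover $\W_p(\tau)\to J(p)$ as $\tau\downarrow0$. Consequently,
\begin{equation}\label{eq:limit}
J(p)-3\kappa\ \le\ \inf_{\eps_0>0}\Err(p,\eps_0)\ \le\ J(p)+\kappa .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. Up to factors depending on $\rho$, a change of size $\eps_0$ can raise the value of a nearly optimal outcome by $\eps_0D(U)$, and by no more.
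\end{proof}

When $p$ is Lipschitz, the counterfactual in the lower bound can be taken Lipschitz as well (Remark~\ref{rem:smooth}). Any user with positive stake and two optimal outcomes certifies a lower bound. The quadratic users of \cite{CIM} give the following one, where $\zeta(p)$ is the range of $\hq\mapsto\brV(r_{\hq},\hq)$ on $\hcQ$.

\begin{proposition}\label{prop:old}
Suppose that $\alpha\le\mathrm{Var}_{r_{\hq}\times q}[V]\le\beta$ for every outcome $(\hq,q)$. If $n=2$, suppose also that $S(q)$ is a singleton for every deterministic $q$. Then
\[
J(p)^2\ \ge\ \zeta(p)^2-4(\beta-\alpha).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:old}.
\end{proof}

Since $|\zeta(p')-\zeta(p)|\le2d_\cP(p,p')$ and $\eps_0$ may be decreased freely, this and \eqref{eq:limit} yield \eqref{eq:old} as soon as $3\kappa<\eps_1$. The proviso for $n=2$ always holds when $|\cB|=2$, and otherwise excludes only nets with exact ties. It cannot be omitted (Remark~\ref{rem:ties}).

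\subsection{No estimator can avoid the error}\label{sec:est}

The estimator $\widehat V$ ignores strategization, so one might hope to do better by modeling it or by running experiments first. The next result limits that hope.

\begin{theorem}\label{thm:est}
Fix algorithms $p_1=p,p_2,\dots,p_N$ and $\eps_0,\eps_1>0$. There are users $U^1,U^2$ and an algorithm $p'$ with $d_\cP(p,p')\le\eps_0$ such that, for all sufficiently small $\eta>0$:
\begin{enumerate}
\item[(a)] under each $p_j$, some strategy is $\eta$-optimal for both users;
\item[(b)] if $q^i$ is $\eta$-optimal for $U^i$ under $p'$, then $V^*(p',q^1)-V^*(p',q^2)\ge J(p)-2\kappa-\eps_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:est}. The two users break the same tie in the same direction, but only one does so firmly enough to withstand the perturbation.
\end{proof}

The usual two-point argument now applies. When the users play the common strategies in (a), their infinite interaction histories under $p_1,\dots,p_N$ have the same law. For one of them, any estimate of the payoff under $p'$ therefore errs by at least $(J(p)-2\kappa-\eps_1)/2$ with probability at least $1/2$.

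\subsection{The most predictable algorithms obey a cube-root law}\label{sec:rate}

Can the platform choose $p$ to have small width? Call $V$ an \emph{engagement payoff} if it is not identically zero and some behavior $b_0$ (ignoring the proposition) has $V(z,b_0)=0$ for all $z$. Clicks, purchases, and watch time are examples. Let $\cP(L,\rho)$ be the set of $L$-Lipschitz algorithms with floor $\rho$, and define
\[
\Psi(\eps_0,L)=\min\Bigl\{1,\ \max\bigl\{(\eps_0/L)^{1/3},\ \eps_0^{1/2}\bigr\}\Bigr\}.
\]

\begin{theorem}\label{thm:rate}
Let $V$ be an engagement payoff, $0<\rho\le1/(2n)$, and $k=\max\{1,n-2\}$. There are $c,C>0$, depending only on $(\cZ,\cB,V,\rho)$, such that for all $\eps_0\in(0,c]$, all $L\in(0,\infty]$, and all classes of resolution $\kappa\le\eps_0^{1+k/2}$,
\[
c\,\Psi(\eps_0,L)\ \le\ \inf_{p\in\cP(L,\rho)}\Err(p,\eps_0)\ \le\ C\,\Psi\bigl(\eps_0,\min\{L,L^{1/k}\}\bigr).
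\]
In particular, the optimal error is $\Theta(\eps_0^{1/3})$ for each fixed $L<\infty$ and $\Theta(\eps_0^{1/2})$ for $L=\infty$. The upper bound holds for every $V$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}. The exponent arises as follows. Plot the reciprocal of an item's exposure against the user's rate of engagement with it. To keep every user's response within $\delta$, both the upper and lower envelopes of this graph need curvature of order $\eps_0/\delta^2$, which forces them that far apart. The graph must also touch both envelopes in each window of length $\delta$. Hence $L\delta\gtrsim\eps_0/\delta^2$. An algorithm that oscillates at this scale attains the bound.
\end{proof}

The two sides also agree in their dependence on $L$ when $L\le1$, when $L\ge\eps_0^{-k/2}$, or when $n\le3$. We have not determined the dependence on $L$ in the remaining range.

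\section{Implications for algorithm design}

The algorithms in our upper bound have $\zeta\ge1-2\kappa$ for click payoffs, yet their error tends to zero with $\eps_0$. So the range $\zeta$ alone cannot give a universal lower bound. What matters is whether the algorithm leaves some user nearly indifferent between outcomes that the platform values very differently. Softmax recommendation does, despite being smooth.

Design can reduce the error only so far. For engagement payoffs, no algorithm in $\cP(\infty,\rho)$ makes it proportional to the size of the change once the hypothesis class is fine. Our construction serves to prove tightness, and we do not propose it as a recommender. Our results also take the worst case over users and assume that strategizing is effortless. Averages over a population and positive effort costs remain to be studied.

\appendix

\section{Omitted Proofs: Stylized Example}\label{app:example}

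We prove Proposition~\ref{prop:example} using Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}, whose proofs do not depend on it. Identify $\cZ$ with $\{1,\dots,n\}$ and each distribution on $\{0,1\}$ with its click probability.

\paragraph{Part (a).} Let $H$ be the compact set of points $(t,1/w(d))$, where $t\in[0,1]$ and $d\in\cN$ minimizes $\KL(t,\cdot)$. Since $|t-d|\le\kappa$, the height of $H$ over $t$ converges to $1/w(t)$ uniformly as $\kappa\to0$. Let $\ell$ be an affine function supporting the upper concave envelope of $H$ at $1/2$. It touches $H$ at points $(t_-,h_-)$ and $(t_+,h_+)$ with $t_-\le1/2\le t_+$.

The envelope lies above the chord of $1/w$ over $[0,1]$, up to $o(1)$. By strict convexity, on each interval $[\theta,1-\theta]$ the function $1/w$ lies below this chord by a fixed margin. Hence $t_-\to0$ and $t_+\to1$.

Let $d_0=\min\cN$, which is the unique model closest to $0$. Set $U(z,b)=-\ell(b)$ for $z\ne1$ and $U(1,0)=(n-1)/w(d_0)$. Forbid clicking on item $1$ using Lemma~\ref{lem:basic}(c). The stake is positive, because $m_1>0>m_2$. Every allowed outcome satisfies
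\[
\sum_zw(\hq_z)u_z(q_z)=(n-1)-\sum_{z\ne1}w(\hq_z)\ell(q_z)\le0 ,
\]
so its user payoff is at most $0$. Equality holds when all items $z\ne1$ use $(t_-,h_-)$, and also when they all use $(t_+,h_+)$. These two optimal outcomes have platform payoffs
\[
\frac{(n-1)t_\pm/h_\pm}{(n-1)/h_\pm+w(d_0)} .
\]
Their difference tends to $(n-1)w(1)/((n-1)w(1)+w(0))$. Now apply \eqref{eq:limit}.

\paragraph{Part (b).} Take $\rho=\gamma/n$ and $U(z,b)=\mathbf 1\{z\ne n\}$, so that $D(U)=1$ and $U_p(\hq,q)=1-r_{\hq}(n)$. The outcome with $q=(1,\dots,1,0)$ has the smallest possible $r_{\hq}(n)$ and is thus optimal. Its platform payoff tends to $1-\gamma/n$.

Fix $\theta\in(0,1)$. An outcome with $q=(\theta,\dots,\theta,0)$ has platform payoff at most $\theta$ and regret at most $\kappa/(\theta-\kappa)\to0$. By \eqref{eq:sandwich} and monotonicity, $\liminf_{\kappa\to0}\Err(p,\eps_0)\ge1-\gamma/n-\theta-2\eps'$ for every positive $\eps'\le\min\{\eps_0,\rho/2\}$. Let $\theta,\eps'\to0$. \qed

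\section{Omitted Proofs: Main Results}

\begin{lemma}\label{lem:basic}
Fix an algorithm $p$.
\begin{enumerate}
\item[(a)] Every outcome $(\hq,q)$ is a limit of outcomes $(\hq,q^j)$ with $S(q^j)=\{\hq\}$.
\item[(b)] We have $\sup F_p=\max U_p$. If $q$ is $\eta$-optimal, then $(\hq,q)$ has regret at most $\eta$ for every $\hq\in S(q)$.
\item[(c)] Let $U$ be specified on a nonempty set of allowed behaviors for each $z$. Call an outcome allowed if its strategy uses only these. If all other entries are set to $-M$ with $M$ large, then $\max U_p$ is attained at an allowed outcome, and each $m_z$ is attained at an allowed behavior.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $q^j=(1-1/j)q+\hq/j$. For $d\in\cN\setminus\{\hq_z\}$,
\[
\KL(q^j_z,d)-\KL(q^j_z,\hq_z)=\sum_bq^j_z(b)\log\frac{\hq_z(b)}{d(b)}\ge\frac1j\KL(\hq_z,d)>0 .
\]
(b) We have $F_p(q)\le U_p(\hq,q)$ for $\hq\in S(q)$, with equality when $S(q)=\{\hq\}$. Combine this with (a).

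(c) The maximum is attained at one of finitely many vertices, which do not depend on $M$. The payoff of each vertex that is not allowed tends to $-\infty$ as $M\to\infty$. Allowed outcomes exist, and their payoffs do not depend on $M$. The claim about $m_z$ is immediate.
\end{proof}

We will also use the following estimate. Suppose that $U\le1$, that $r\ge\rho$ pointwise, and that $\brU(r,q)\ge-y$. Then $\sum_zr(z)(1-u_z(q_z))\le1+y$, so all the values $u_z(q_z)$ lie in an interval of length $(1+y)/\rho$. Hence, for every $r'\in\Delta(\cZ)$,
\begin{equation}\label{eq:osc}
|\brU(r',q)-\brU(r,q)|\le\frac{1+y}{\rho}\,\TV(r,r').
\end{equation}
We call $U$ \emph{normalized} if $\min_zm_z=0$ and $\max_zm_z=1$. Any user with positive stake can be normalized. For a normalized user, playing a best behavior at each $z$ shows that $\max U_p\ge\rho$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

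\paragraph{Lower bound.} Let $\tau=\rho^2\eps_0/2$. Take a normalized $U$, an optimal outcome $o$, and an outcome $o'=(\hq',q')$ of regret at most $\tau$. Let $z_+$ maximize $u_z(q'_z)$, with value $u_+$. Then $u_+\ge U_p(o')\ge\rho-\tau>\rho/2$. Some $z$ has $u_z(q'_z)\le m_z=0$, so
\begin{equation}\label{eq:gain}
u_+-U_p(o')=\sum_zr_{\hq'}(z)\bigl(u_+-u_z(q'_z)\bigr)\ge\rho u_+>\rho^2/2 .
\end{equation}
Define
\begin{equation}\label{eq:bump}
p'(\mu)=\bigl(1-\eps_0\mu(\hq')\bigr)p(\mu)+\eps_0\mu(\hq')\,\delta_{z_+}.
\end{equation}
This algorithm has full support, is continuous wherever $p$ is, and satisfies $d_\cP(p,p')\le\eps_0$. By \eqref{eq:gain}, $U_{p'}(o')>U_p(o')+\tau\ge\max U_p$. Outcomes with other models keep their payoffs. So under $p'$, the outcome $o'$ beats all of them by a positive margin.

Choose $\chi\in\{\pm1\}$ with $\chi(V_p(o)-V_p(o'))\ge0$. Let $U'=U+\chi tV$, with $t>0$ small enough that a positive margin persists. Consider the user $U'$ and small $\eta$.

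Under $p'$, Lemma~\ref{lem:basic}(b) shows that every $\eta$-optimal $q''$ has $S(q'')=\{\hq'\}$. Hence $\|q''-q'\|\le2\kappa$, and $V^*(p',q'')$ is within $\eps_0+2\kappa$ of $V_p(o')$.

Under $p$, let $\tilde o$ be an outcome whose strategy is $\eta$-optimal. Then $U'_p(\tilde o)\ge U'_p(o)-\eta$ and $U_p(\tilde o)\le U_p(o)$, so $\chi V_p(\tilde o)\ge\chi V_p(o)-\eta/t$. The prediction made from the model of $\tilde o$ is within $\eps_0+\kappa$ of $V_p(\tilde o)$. Letting $\eta\downarrow0$ gives
\[
\err(U',p,p')\ge|V_p(o)-V_p(o')|-2\eps_0-3\kappa .
\]

\paragraph{Upper bound.} Fix $U$ and $p'$ with $d_\cP(p,p')\le\eps_0$, and note that $p'$ has floor $\rho/2$. Let $o$ and $o'$ be optimal under $p$ and $p'$, respectively. Approximating both as in Lemma~\ref{lem:basic}(a) gives
\[
\err(U,p,p')\le|V_p(o)-V_p(o')|+2\eps_0+\kappa .
\]
If $D(U)=0$, an outcome that plays a best behavior at each $z$ is optimal under both algorithms, so we may take $o=o'$. Otherwise normalize $U$. Both optimal values are nonnegative, so \eqref{eq:osc} gives
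\[
U_p(o')\ge U_{p'}(o')-2\eps_0/\rho\ge U_{p'}(o)-2\eps_0/\rho\ge U_p(o)-3\eps_0/\rho .
\]
Thus $|V_p(o)-V_p(o')|\le\W_p(3\eps_0/\rho)$, whichever optimal outcomes were chosen. This proves \eqref{eq:sandwich}.

\paragraph{The limit.} Take $\tau_j\downarrow0$, normalized users $U^j$, optimal outcomes $o_j$, and outcomes $o'_j$ of regret at most $\tau_j$, such that $|V_p(o_j)-V_p(o'_j)|\to\lim_{\tau\downarrow0}\W_p(\tau)$. Along a subsequence, $o_j\to o$, $o'_j\to o'$, and $U^j\to U^\infty$ entrywise in $[-\infty,1]$. Declare the finite entries of $U^\infty$ allowed. The row maxima converge in $[0,1]$, so each row has an allowed entry and the limiting stake is $1$.

Since $U^j_p(o_j)$ and $U^j_p(o'_j)$ are at least $-\tau_j$, both $o$ and $o'$ are allowed. For every allowed outcome $\tilde o$,
\[
U^\infty_p(\tilde o)=\lim_jU^j_p(\tilde o)\le\limsup_jU^j_p(o'_j)\le U^\infty_p(o').
\]
The last step drops the terms with non-allowed entries, which are eventually nonpositive. The same holds with $o$ in place of $o'$. By Lemma~\ref{lem:basic}(c), replacing $-\infty$ by $-M$ gives a user of stake $1$ for whom $o$ and $o'$ are both optimal. So $\lim_{\tau\downarrow0}\W_p(\tau)\le J(p)$. The reverse inequality is monotonicity, and \eqref{eq:limit} follows by letting $\eps_0\downarrow0$ in \eqref{eq:sandwich}. \qed

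\begin{remark}\label{rem:smooth}
Suppose that $p$ is $L$-Lipschitz and $\theta>0$. In \eqref{eq:bump}, replace $\mu(\hq')$ by $\bbE_{\hq\sim\mu}\max\{0,1-\|\hq-\hq'\|/\theta\}$. Then $p'$ is $(L+\eps_0/\theta)$-Lipschitz. The same argument places all of $S(q'')$ within $\theta$ of $\hq'$, so $V^*(p',q'')$ is within $\eps_0+2\kappa+(1+L)\theta$ of $V_p(o')$. The lower bound thus loses only a further $(1+L)\theta$. For fixed $L$, the cube-root lower bound therefore holds with an $(L+O(\eps_0^{2/3}))$-Lipschitz counterfactual.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:old}}\label{app:old}

Write $\zeta=\zeta(p)$ and $g=\zeta^2/4-(\beta-\alpha)$. We may assume $g>0$, and we fix $\theta\in(0,g)$. Let $v\pm\zeta/2$ be the extreme values of $\brV(r_{\hq},\hq)$. They are attained by outcomes, since $\hq\in S(\hq)$.

Let $Y=(V-v)^2+X$, where $X$ is a generic array with entries in $[0,\theta]$. Then for no $s\in\bbR$ do three entries of $Y+sV$ coincide. Indeed, for each triple of entries, the existence of such an $s$ confines $X$ to a proper affine subspace.

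Consider the compact planar set of points $(V_p(o),Y_p(o))$. We have
\[
\alpha+(V_p(o)-v)^2\le Y_p(o)\le\beta+\theta+(V_p(o)-v)^2 .
\]
So its upper concave envelope is at least $\alpha+\zeta^2/4$ on $[v-\zeta/2,v+\zeta/2]$. An outcome with $|V_p(o)-v|<\sqrt{g-\theta}$ has $Y_p(o)<\alpha+\zeta^2/4$, and hence lies strictly below the envelope. A line supporting the envelope at $v$, say of slope $-s$, must therefore touch the set on both sides of this strip. Thus $U=Y+sV$ has two optimal outcomes whose platform payoffs differ by at least $2\sqrt{g-\theta}$.

It remains to rule out $D(U)=0$. If $n\ge3$, this would give three equal entries. If $n=2$, the absence of three equal entries would force a unique best behavior at each $z$. An optimal outcome would have to play these behaviors, so it would be unique by the proviso, a contradiction. Let $\theta\downarrow0$. \qed

\begin{remark}\label{rem:ties}
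Let $n=2$ and $V(z,b)=\mathbf 1\{z=1\}$, and let $p(\mu)(1)$ take only the values $0.1$ and $0.9$. With a tied net, $S(q)$ can contain models of both kinds for every deterministic $q$. Then $\alpha=\beta$ and $\zeta=0.8$. But every user with positive stake obtains the preferred distribution at no cost, so $J(p)=0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

Take a normalized $U$ with optimal outcomes $o$ and $o'=(\hq',q')$ such that $V_p(o')-V_p(o)\ge J(p)-\eps_1/2$. There are finitely many vertices of outcome polytopes. So there is $t_0>0$ with the following property: for all $t\in(0,t_0]$ and all $j$, the optimal outcomes of $U-tV$ under $p_j$ are exactly those that minimize $V_{p_j}$ among the optimal outcomes of $U$ under $p_j$.

Set $U^2=U-t_0V$ and $U^1=U-tV$, with $t\in(0,t_0]$ chosen below. These users have the same optimal outcomes under each $p_j$. Lemma~\ref{lem:basic}(a,b) then gives (a).

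Let $p'$ be given by \eqref{eq:bump}, with $\eps_0$ replaced by some $\tau\in(0,\min\{\eps_0,\rho/2\}]$. As in Appendix~\ref{app:main}, if $t$ is small relative to $\tau$ and $\eta$ is small, then $S(q^1)=\{\hq'\}$. Hence
\[
V^*(p',q^1)\ge V_p(o')-\tau-2\kappa .
\]
Let $R=\max U^2-\min U^2$. An outcome $\tilde o$ with strategy $q^2$ has regret at most $\eta+2R\tau$ for $U^2$ under $p$. Since $U_p(\tilde o)\le U_p(o)$, we get
\[
V^*(p',q^2)\le V_p(\tilde o)+\tau\le V_p(o)+\tau+(\eta+2R\tau)/t_0 .
\]
Choosing first $\tau$, then $t$, and then $\eta$ sufficiently small proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:rate}: lower bound}\label{app:lower}

Fix $(z_1,b_1)$ with $v_1=V(z_1,b_1)>0$.

\begin{lemma}\label{lem:planar}
Let $p\in\cP(L,\rho)$ and $\kappa\le\delta\le\rho/48$. If $\tau>2048\rho^{-4}\delta^2\min\{1,4L\delta\}$, then $\W_p(\tau)\ge v_1\rho^2(\delta/2-\tau)$.
\end{lemma}
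\begin{proof}
Let $q^t$ play $b_1$ with probability $t$ at $z_1$, and play $b_0$ in all other cases. Let
\[
H=\{(t,1/r_{\hq}(z_1)):t\in[0,1],\ \hq\in S(q^t)\}\subset[0,1]\times[1,1/\rho].
\]
This is a finite union of closed horizontal segments. An outcome corresponding to $(t,h)\in H$ has platform payoff $v_1t/h$. Call an affine function $\ell$ \emph{admissible} if it touches $H$, lies weakly above all of $H$ or weakly below all of $H$, and has $\ell(0)\ge1/2$. The last condition is automatic when $\ell$ lies above $H$.

\emph{Step 1: admissible lines are users.} Given an admissible $\ell$, put $\chi=-1$ if it lies above $H$ and $\chi=1$ otherwise. Set
\[
U(z_1,b_0)=\chi\ell(0),\qquad U(z_1,b_1)=\chi\ell(1),\qquad U(z,b_0)=0\quad(z\ne z_1),
\]
and forbid all other entries using Lemma~\ref{lem:basic}(c). The stake is $\min\{\ell(0),\ell(1)\}$ if $\chi=-1$ and $\max\{\ell(0),\ell(1)\}$ if $\chi=1$. In both cases it is at least $1$. The point $(t,h)$ gives the user $\chi\ell(t)/h$, and the optimum is $\chi$. So its regret is at most $|\ell(t)-h|$.

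Suppose that $\ell$ touches $H$ at $(t,h)$, and that some $(t',h')\in H$ has $|\ell(t')-h'|\le\tau$ and $|t-t'|>\delta$. Since $th'-t'h=\ell(0)(t-t')+t(h'-\ell(t'))$, we obtain
\[
\W_p(\tau)\ge v_1\frac{|th'-t'h|}{hh'}\ge v_1\rho^2(\delta/2-\tau).
\]
We now assume that no admissible line has such a pair of points, and derive a contradiction.

\emph{Step 2: the envelopes are close.} Let $h^+$ and $h^-$ be the upper concave and lower convex envelopes of $H$. Both are piecewise linear, with vertices in $H$. Put $T=\rho/4$. Each edge of $h^+$ extends to an admissible line. So does each edge of $h^-$ over a point $t\le T$, because its line satisfies
\[
(1-t)\ell(0)=\ell(t)-t\ell(1)\ge1-t/\rho\ge3/4 .
\]
By our assumption, all these edges have horizontal length at most $\delta$. For $t\le T$, both $h^+(t)$ and $h^-(t)$ are therefore averages of heights of points of $H$ with abscissa within $\delta$ of $t$. The models of any two such points are within $2\delta+2\kappa\le4\delta$ of each other. Hence the concave function $G=h^+-h^-$ satisfies
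\[
0\le G\le\Gamma:=\rho^{-2}\min\{1,4L\delta\}\quad\text{on }[0,T].
\]
Its right derivative on $[T/4,3T/4]$ thus lies in $[-4\Gamma/T,4\Gamma/T]$. Since $h^+=G+h^-$ and $h^-$ is convex, the right derivative of $h^+$ falls by at most $8\Gamma/T$ on that interval.

\emph{Step 3: the upper envelope bends.} The gaps between abscissas at which $h^+$ touches $H$ have length at most $\delta$. So we can choose touching abscissas $t_0<\dots<t_N$ in $[T/4,3T/4]$, with $t_0\le T/4+\delta$ and $\delta<t_{i+1}-t_i\le2\delta$, where
\[
N=\Bigl\lfloor\frac{T}{4\delta}-\frac12\Bigr\rfloor\ge\frac{T}{8\delta}.
\]
Here we used $\delta\le T/12$. Let $s_i$ be the right derivative of $h^+$ at $t_i$. The supporting line at $t_i$ with slope $s_i$ is admissible, so by our assumption it exceeds $h^+(t_{i+1})$ by more than $\tau$. By concavity, this excess is at most $(s_i-s_{i+1})(t_{i+1}-t_i)$. Thus $s_i-s_{i+1}>\tau/(2\delta)$.

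Summing and comparing with Step 2 gives $T\tau/(16\delta^2)<8\Gamma/T$. That is, $\tau<2048\rho^{-2}\Gamma\delta^2$, contrary to the hypothesis.
\end{proof}

Take $\tau=\rho^2\eps_0/2$ and $\delta=c_1\Psi$, where $\Psi=\Psi(\eps_0,L)\in[\sqrt{\eps_0},1]$. Either $\Psi^2\le\eps_0$ or $L\Psi^3\le\eps_0$. So a small enough $c_1=c_1(\rho)\le\rho/48$ ensures the condition on $\tau$ in Lemma~\ref{lem:planar}. For small $\eps_0$ we also have $\kappa\le\eps_0^{3/2}\le\delta$. By \eqref{eq:sandwich}, every $p\in\cP(L,\rho)$ satisfies
\[
\Err(p,\eps_0)\ge v_1\rho^2(c_1\Psi/2-\tau)-2\eps_0-3\kappa\ge v_1\rho^2c_1\Psi/4
\]
once $\eps_0$ is below a constant depending only on $v_1$ and $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}: upper bound}\label{app:upper}

In this proof $|\cdot|$ is the Euclidean norm, and constants in $O(\cdot)$ depend only on $n$ and $|\cB|$. Let $\tau=3\eps_0/\rho$, which is at most $1$ for small $\eps_0$, and let
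\[
K=\min\{L,\ L^{1/k},\ \tau^{-1/2}\}.
\]
If $K<\tau$, the claimed bound exceeds $1$ for a suitable $C$, and the uniform algorithm suffices. Otherwise set
\[
\delta=\tfrac12(\tau/K)^{1/3},\qquad A=c_2K\delta,\qquad\sigma=\frac1{2\max\{1,K\}},
\]
where $c_2\le1/(2n)$ is a small constant depending only on $n$ and $|\cB|$. Then
\begin{equation}\label{eq:params}
\sqrt\tau/2\le\delta\le1/2,\qquad A\le\frac1{4n},\qquad A\sigma\le\delta,\qquad\tau=O(A\delta^2).
\end{equation}
We construct $p\in\cP(L,\rho)$ with $\W_p(\tau)=O(\delta)$. By \eqref{eq:sandwich}, this proves the upper bound.

\paragraph{Step 1: the algorithm.} Let $E_0=\{y\in\bbR^{\cZ}:\sum_zy_z=0\}$. Let $P$ be a $\sigma$-dense subset of the unit sphere of $E_0$, with $O(\sigma^{-(n-2)})$ points. There is a closed polygonal path through all of $P$ of length $O(\sigma^{1-k})$. For $n=2$ this is clear. For $n\ge3$ the sphere is connected, so the graph joining points of $P$ at distance at most $2\sigma$ is connected, and we traverse a spanning tree twice. This gives a $1$-periodic map $\omega:\bbR\to\mathrm{conv}(P)$ that visits every point of $P$ and has Lipschitz constant $O(\sigma^{1-k})$.

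Label the behaviors $0,\dots,|\cB|-1$, and define
\[
s(q)=\sum_{z,b}b\,q_z(b),\qquad\omega_q=\omega(s(q)/\delta),\qquad\phi(d)=1-|d|^2,\qquad\phi_q=(\phi(q_z))_{z\in\cZ}.
\]
Let $\bar r$ be the uniform distribution on $\cZ$, and put
\[
a(q)=\frac{A\,\bar r\cdot\phi_q}{1-A\,\omega_q\cdot\phi_q},\qquad R(q)=\bar r+a(q)\omega_q,\qquad p(\mu)=\bbE_{\hq\sim\mu}R(\hq).
\]
The amplitude $a(q)$ is chosen so that
\begin{equation}\label{eq:amp}
a(q)=A\,R(q)\cdot\phi_q .
\end{equation}
Since $A|\omega_q\cdot\phi_q|\le A\sqrt n\le1/4$, we have $0\le a(q)\le4A/3\le1/(3n)$. So $R(q)$ is a distribution with all entries at least $1/(2n)\ge\rho$.

As a map from $\|\cdot\|$ to total variation, $R$ has Lipschitz constant $L'=O(A\sigma^{1-k}/\delta)$, with an implied constant independent of $c_2$. We fix $c_2$ so that
\[
L'\le K\max\{1,K\}^{k-1}\le\min\{L,\tau^{-k/2}\}.
\]
Then $p\in\cP(L,\rho)$, and the hypothesis on $\kappa$ gives $L'\kappa\le\tau$.

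\paragraph{Step 2: an identity for the user's payoff.} Fix a normalized $U$. For $\Lambda\ge0$, let
\[
M_z(\Lambda)=\max_{d\in\Delta(\cB)}\bigl\{u_z(d)+\Lambda A\phi(d)\bigr\}\in[m_z,m_z+\Lambda A].
\]
Write $x^\circ$ for the orthogonal projection of $x$ onto $E_0$. Then $1/\sqrt2\le|m^\circ|\le\sqrt n/2$ and $|M^\circ-m^\circ|\le\Lambda A\sqrt n/2\le\Lambda/8$. By the density of $P$,
\begin{equation}\label{eq:support}
(1-\sigma^2/2)|M^\circ|\le\max_{y\in P}y\cdot M\le|M^\circ|.
\end{equation}
The continuous function $\Lambda\mapsto\max_{y\in P}y\cdot M(\Lambda)$ is thus positive at $0$ and less than $\sqrt n$ at $\sqrt n$. Let $\Lambda\le\sqrt n$ be a fixed point, and write $M=M(\Lambda)$. From $\Lambda\ge\frac78(1/\sqrt2-\Lambda/8)$ we get $\Lambda\ge1/2$.

Let $q^*_z$ attain $M_z$, and let $\Gamma_z(d)=M_z-u_z(d)-\Lambda A\phi(d)$. Expanding this quadratic about $q^*_z$ and using first-order optimality gives
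\begin{equation}\label{eq:strong}
\Gamma_z(d)\ge\Lambda A|d-q^*_z|^2,\quad\text{with equality if }\mathrm{supp}\,d\subseteq\mathrm{supp}\,q^*_z .
\end{equation}
Let $G(q)=\brU(R(q),q)$ and $\bar M=\bar r\cdot M\ge0$. Substituting $u_z=M_z-\Gamma_z-\Lambda A\phi$ and using \eqref{eq:amp}, we obtain
\begin{equation}\label{eq:identity}
G(q)=\bar M-a(q)\bigl(\Lambda-\omega_q\cdot M\bigr)-\sum_zR(q)(z)\,\Gamma_z(q_z).
\end{equation}
Both subtracted terms are nonnegative.

\paragraph{Step 3: the value $\bar M$ is nearly attained.} We claim that some $q^\dagger$ has $G(q^\dagger)\ge\bar M-8\Lambda A\delta^2$. If $q^*$ is deterministic, then $a(q^*)=0$ and $G(q^*)=\bar M$.

Otherwise $s$ has range at least $1$ on the smallest face of $\cQ$ containing $q^*$. Some vertex $\tilde q$ of that face therefore has $|s(\tilde q)-s(q^*)|\ge1/2$. Along $(1-t)q^*+t\tilde q$ for $0\le t\le2\delta$, the argument of $\omega$ sweeps a full period. So at some point $q^\dagger$ of this segment, $\omega_{q^\dagger}\cdot M=\Lambda$. Since $|q^\dagger_z-q^*_z|^2\le8\delta^2$, the claim follows from \eqref{eq:identity} and the equality case of \eqref{eq:strong}. In particular $G(q^\dagger)\ge-1$.

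For an outcome $o=(\hq,q)$ we have $\TV(R(\hq),R(q))\le L'\kappa\le\tau$. By \eqref{eq:osc}, $|U_p(o)-G(q)|\le4n\tau$ whenever either quantity is at least $-1$. Applying this to an outcome with strategy $q^\dagger$ gives $\max U_p\ge\bar M-8\Lambda A\delta^2-4n\tau$. An outcome $(\hq,q)$ of regret at most $\tau$ has user payoff at least $-1$, and so it satisfies
\begin{equation}\label{eq:near}
G(q)\ge\bar M-\xi,\qquad\xi:=8\Lambda A\delta^2+(8n+1)\tau=O(A\delta^2).
\end{equation}

\paragraph{Step 4: nearly optimal outcomes are close together.} Let $q$ satisfy \eqref{eq:near}, and write $a=a(q)$. By \eqref{eq:strong} and \eqref{eq:identity},
\[
\|q-q^*\|=O(\sqrt{\xi/A})=O(\delta).
\]
Let $\omega^*=M^\circ/|M^\circ|$. Using \eqref{eq:support} and $|\omega_q|\le1$,
\[
\Lambda-\omega_q\cdot M\ge|M^\circ|\bigl(1-\sigma^2/2-\omega_q\cdot\omega^*\bigr)\ge\tfrac12|M^\circ|\bigl(|\omega_q-\omega^*|^2-\sigma^2\bigr).
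\]
As $|M^\circ|\ge\Lambda\ge1/2$, identity \eqref{eq:identity} gives $a|\omega_q-\omega^*|^2\le a\sigma^2+4\xi$. By \eqref{eq:params}, the vector $e=a(\omega_q-\omega^*)$ then satisfies
\[
|e|\le a\sigma+2\sqrt{a\xi}=O(\delta).
\]
Substituting $R(q)=\bar r+a\omega^*+e$ in \eqref{eq:amp} yields
\[
a=\frac{A(\bar r+e)\cdot\phi_q}{1-A\,\omega^*\cdot\phi_q}=a^*+O(\delta),\qquad a^*:=\frac{A\,\bar r\cdot\phi_{q^*}}{1-A\,\omega^*\cdot\phi_{q^*}} .
\]
Thus $R(q)$ is within $O(\delta)$ of $r^*=\bar r+a^*\omega^*$, which depends only on the user. Every outcome $o$ of regret at most $\tau$ therefore has
\[
|V_p(o)-\brV(r^*,q^*)|\le O(\delta)+L'\kappa=O(\delta).
\]
The constants do not depend on $U$, so $\W_p(\tau)=O(\delta)$. No property of $V$ other than $0\le V\le1$ was used. \qed

\end{document}
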